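\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\Est}{\mathrm E}
\title{Sharp Bootstrap Guarantees for Robust Prescriptive Analytics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decisions whose cost in an observed context is estimated from the $k$ nearest of $n$ observations and then made robust over a relative entropy ball of radius $r$. Bertsimas and Van Parys bounded the probability that bootstrap data break the resulting budget. Their bound has one term for each neighborhood of the context, and it diverges when $k$ grows with $nr$ fixed. We show, for the same formulation, that this probability is at most the tail $\PP[\chi^2_3\ge 2nr]$ plus an explicit remainder. The radius this suggests is asymptotically within $1/n$ of the smallest valid one. We also determine the worst-case probability up to absolute constants for all $2\le k\le n/2$ and $r\le1$. It is of order $(1+\sqrt k\log(1+\sqrt{nr/k}))e^{-nr}$.
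\end{abstract}

\section{Introduction}

A decision maker who faces a loss $L(z,y)$ with uncertain $y$, and who has observed covariates $x=x_0$, would like to solve
\[
\min_z\ \mathbb E[L(z,y)\mid x=x_0].
\]
The conditional expectation has to be estimated from data, and a decision tuned to an estimate tends to cost more than promised. Robust formulations therefore budget for more than the estimate. This paper determines how much robustness is needed if the budget is to hold on bootstrap data.

\subsection{Data-Driven Guarantees}

\textit{Bootstrap Guarantees:} Bertsimas and Kallus (2020) estimate the conditional cost by local learning. Bertsimas and Van Parys (2017) budget for the largest weighted $k$ nearest neighbors estimate over a relative entropy ball of radius $r$. Their main result (Theorem 6) bounds the probability $b$ that the estimate on a bootstrap sample exceeds this budget:
\begin{equation}\label{eq:bv}
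b\le\textstyle\sum_j\exp(-n\max\{r,r^j\}).
\end{equation}
Here $r^j$ is the smallest radius at which the $j$th closest training point can become the $k$th neighbor. To our knowledge, \eqref{eq:bv} has remained the best guarantee for this formulation. For their Nadaraya-Watson formulation ($k=n$) they obtain $b\le e^{-nr}$.

\textit{Out-of-Sample Guarantees:} Later work controls the actual cost of other contextual formulations under assumptions on the data generating process. Examples are Bertsimas, McCord and Sturt (2019), Esteban-P\'erez and Morales (2020), Kannan et al.\ (2020) and Srivastava et al.\ (2021). Portier (2021) proves limit theorems and uniform bounds for the nominal nearest neighbors estimator. Without covariates, Lam (2019) and Duchi et al.\ (2021) calibrate divergence balls asymptotically with $\chi^2$ limits. These results do not bound $b$, which is defined for arbitrary deterministic data and losses.

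\textit{Large Deviation Guarantees:} Each term of \eqref{eq:bv} comes from the inequality of Csisz\'ar (1984) for convex sets. For a single half-space, a change of measure gains a further factor (Bahadur and Rao, 1960; Talagrand, 1995), and we use this idea as well. Balsubramani (2026) gives exact identities for general events, including unions. Our event is a union of a growing number of convex sets, and the difficulty is to bound their total probability without counting them.

\subsection{Motivating Example}

Take $n=10^5$ distinct observations, $k=1000$ and $r=5/n$. About $200$ terms of \eqref{eq:bv} equal $e^{-5}$, so the bound exceeds one. Theorem \ref{thm:main} below gives $b\le0.024$ for the same budget, whatever the losses and weights.

\subsection{Main Contributions}

\begin{enumerate}
\item For $2\le k\le n-1$ we prove
\[
b\le\PP[\chi^2_3\ge2nr]+\frac{4(1+nr)e^{-nr}}{\sqrt{k(1-k/n)}}
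\]
(Theorem \ref{thm:main}). The proof charges all neighborhoods to a single increasing sequence.
\item For $2\le k\le n/2$ and $r\le1$ we find the worst-case value of $b$ up to absolute constants (Theorem \ref{thm:order}). It never exceeds a constant multiple of $(1+\sqrt{nr})e^{-nr}$. For distinct observations and $nr\ge1$, this improves \eqref{eq:bv} by a factor of order at least $\sqrt k$.
\item We show that the $\chi^2_3$ calibration of the radius is asymptotically optimal up to an additive $1/n$ (Theorem \ref{thm:limit}).
\end{enumerate}
Like \eqref{eq:bv}, these guarantees concern bootstrap data and not actual out-of-sample data.

\section{Distributionally Robust Prescriptions}

We recall the formulation of Bertsimas and Van Parys (2017, Theorem 2) in vector notation. Write $[j]=\{1,\dots,j\}$ and $v[j]=v_1+\dots+v_j$. Label the distinct training observations $1,\dots,m$ by increasing distance to $x_0$. Observations may be repeated, so their frequencies $p_i$ are positive multiples of $1/n$. They carry weights $w_i>0$. Fix any decision $z$, which may depend on the training data, and let $L_i=L(z,y_i)$. In particular, $z$ may be the robust prescription.

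For a distribution $q$ on $[m]$ let $B(q)=\sum_iq_i\log(q_i/p_i)$. The sets
\[
\mc D^j=\{q:\ q[j-1]\le(k-1)/n,\ \ q[j]\ge k/n\},\qquad j\in[m],
\]
are disjoint and cover all empirical distributions of $n$ draws. The radii in \eqref{eq:bv} are $r^j=\min_{\mc D^j}B$.

\begin{definition}[Robust Budget]
The cost estimate at $q\in\mc D^j$ and the robust budget are
\[
\Est(q)=\frac{\sum_{i\le j}w_iL_iq_i}{\sum_{i\le j}w_iq_i},\qquad
c=\max\Big\{\Est(q):\ q\in\textstyle\bigcup_j\mc D^j,\ B(q)\le r\Big\}.
\]
\end{definition}

\begin{definition}[Bootstrap Disappointment]
Let $N$ be the vector of counts of $n$ independent draws from $p$. The bootstrap disappointment is $b=\PP[\Est(N/n)>c]$. Its supremum over all training data of size $n$, weights and losses is $b^\star(n,k,r)$.
\end{definition}

Throughout, $2\le k\le n-1$, and $C$ denotes an absolute constant which may change from line to line. We abbreviate
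\[
\rho=nr,\quad l=n-k,\quad\kappa=k/n,\quad\sigma^2=kl/n,\quad F_j=p[j],\quad T_j=1-F_j.
\]
Put $a_i=w_i(L_i-c)$ and $\mc C_j=\{q\in\mc D^j:\sum_{i\le j}a_iq_i>0\}$. The only property of the budget that our upper bounds use is\footnote{We take the losses to be finite. If some are $+\infty$ while $c<\infty$, keep $c$ and replace them by large finite numbers. This preserves both \eqref{eq:H} and $b$.}
\begin{equation}\label{eq:H}
nB(q)\ge\rho\qquad\text{for all }q\in\mc C_j,\ j\in[m].
\end{equation}
Let $J=\min\{j:N[j]\ge k\}$, $S_j=\sum_{i\le j}a_iN_i$ and $A_j=\{J=j,\ S_j>0\}$. Call $j$ \emph{relevant} if $\mc C_j\ne\emptyset$. Then $b$ is the sum of $\PP[A_j]$ over the relevant $j$.

\section{Bootstrap Robust Prescriptions}

\subsection{A Common Scale for All Neighborhoods}

We attach two numbers to the $j$th neighborhood:
\[
G_j=\inf_{\lambda\ge0}\sum_{i\le j}p_ie^{\lambda a_i},\qquad
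\Gamma_j=\Gamma(F_j),\quad\text{where }\ \Gamma(u)=\kappa e^{-\rho/k}\Big(\frac{1-\kappa}{1-u}\Big)^{l/k}.
\]
Here $G_0=0$ and $\Gamma_m=\infty$. The first is the mass of the neighborhood, discounted for the difficulty of breaking the budget within it. The second is roughly the largest value of the first that \eqref{eq:H} permits. Both are nondecreasing in $j$, and $G_j\le F_j$.

We will bound $\PP[A_j]$ by increments of these sequences. The increments telescope although each neighborhood has its own minimizer $\lambda$, much as in the ``be the leader'' argument of Kalai and Vempala (2005).

Let $\beta_t=\binom nt(t/n)^t(1-t/n)^{n-t}$ and $\eta=\beta_ke^{-\rho}$. For $0<t<n$,
\begin{equation}\label{eq:stirling}
\sqrt{\frac n{8t(n-t)}}\le\beta_t\le\sqrt{\frac n{2\pi t(n-t)}},\qquad
\frac{\beta_{k-1}}{\beta_k}=\frac{(1+1/l)^l}{(1+1/(k-1))^{k-1}}\le\frac32.
\end{equation}
The first two inequalities are in MacWilliams and Sloane (1977, Chapter 10, Lemma 7). The $k$th smallest of $n$ independent uniform variables has density
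\[
f(u)=k\binom nku^{k-1}(1-u)^l=\frac{k\beta_k}ue^{-I(u)},\qquad I(u)=k\log\frac\kappa u+l\log\frac{1-\kappa}{1-u}.
\]
Note that $I'(u)=n(u-\kappa)/(u(1-u))$. Let $u_-\le\kappa\le u_+$ solve $I(u)=\rho$. Since $k\log(\Gamma(u)/u)=I(u)-\rho$, the increasing map $\Gamma$ fixes $u_\pm$, and $\Gamma(u)\le u$ exactly on $[u_-,u_+]$. Consequently
\begin{equation}\label{eq:window}
G_j\ge\Gamma_j\ \implies\ F_j\in[u_-,u_+].
\end{equation}
Let $\mu$ be the measure on $[0,1]$ with density $\min\{f(u),k\eta/u\}$. This density equals $k\eta/u$ on $[u_-,u_+]$ and $f$ elsewhere. The next two lemmas are proved in Appendices \ref{app:mu} and \ref{app:cell}.

\begin{lemma}[Total Mass]\label{lem:mu}
We have $n|u_\pm-\kappa|\le\rho+\sigma\sqrt{2\rho}$, $\ \mu[u_+,1]\le e^{-\rho}$ and
\[
\mu[0,1]\le\PP[\chi^2_3\ge2\rho]+(1+\rho)\eta.
\]
\end{lemma}

\begin{lemma}[Partial Disappointments]\label{lem:cell}
Let $\varepsilon_j=\min\big\{1,\frac{(F_j-\kappa)^+}{(1-\kappa)F_{j-1}}\big\}$ if $0<F_{j-1}<u_+$, and $\varepsilon_j=0$ otherwise. Every relevant $j$ can be assigned one of two types:
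\begin{enumerate}
\item[(I)] $G_j\le\Gamma_j$ and $\PP[A_j]\le\mu[G_{j-1},G_j]+\frac32\eta\varepsilon_j$;
\item[(II)] $G_j\ge\Gamma_j$ and $\PP[A_j]\le(1+\frac1k)\eta+\frac32\eta\varepsilon_j$.
\end{enumerate}
\end{lemma}

\subsection{Bootstrap Performance}

\begin{theorem}[Finite Sample Bootstrap Performance]\label{thm:main}
For all $2\le k\le n-1$ and $r\ge0$,
\[
b^\star(n,k,r)\le\PP[\chi^2_3\ge2nr]+\frac{4(1+nr)}{\sigma}\,e^{-nr}.
\]
\end{theorem}

\begin{proof}
The sequence $U_j=\min\{G_j,\Gamma_j\}$ is nondecreasing and lies in $[0,1]$. The interval $[U_{j-1},U_j]$ contains $[G_{j-1},G_j]$ if $j$ has type I, and it contains $[\Gamma_{j-1},\Gamma_j]$ if $j$ has type II.

By \eqref{eq:window}, at most one index of type II has $F_{j-1}<u_-$. For the others, $[F_{j-1},F_j]$ and $[\Gamma_{j-1},\Gamma_j]$ lie in $[u_-,u_+]$. Since $p_j\ge1/n$, they satisfy
\[
\mu[\Gamma_{j-1},\Gamma_j]=\eta\,l\log\frac{T_{j-1}}{T_j}\ge\eta\,\frac{1-\kappa}{T_{j-1}},
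\]
and therefore
\[
\Big(1+\frac1k\Big)\eta\le\mu[U_{j-1},U_j]+\eta\Big(\frac1k+\frac{(\kappa-F_{j-1})^+}{1-F_{j-1}}\Big).
\]
There are at most $n(u_+-u_-)$ such indices. By Lemma \ref{lem:mu} and $k\ge2$, the terms $1/k$ sum to at most $\rho+2\sqrt\rho\le1+2\rho$. The points $F_{j-1}$ are at least $1/n$ apart, and $(\kappa-u)/(1-u)$ is decreasing. Hence the last fractions sum to at most
\[
1+n\int_{u_-}^\kappa\frac{\kappa-u}{1-u}\,du\le1+I(u_-)=1+\rho.
\]

It remains to sum the $\varepsilon_j$. All but two of the indices with $\varepsilon_j>0$ satisfy $\kappa\le F_{j-1}<F_j\le u_+$. For these, $F_j/(np_j)\le F_{j-1}+1/n\le\frac32F_{j-1}$, so that
\[
I(F_j)-I(F_{j-1})\ge\frac{np_j(F_j-\kappa)}{2(1-\kappa)F_j}\ge\frac{\varepsilon_j}3.
\]
Thus $\sum_j\varepsilon_j\le2+3\rho$. Adding all contributions gives
\[
b\le\mu[0,1]+\eta\big(\tfrac32+(1+2\rho)+(1+\rho)+\tfrac32(2+3\rho)\big)\le\PP[\chi^2_3\ge2\rho]+9(1+\rho)\eta.
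\]
Finally, $9\beta_k\le4/\sigma$ by \eqref{eq:stirling}.
\end{proof}

\section{Optimal Bootstrap Robustness}

\subsection{Worst-Case Performance}

The remainder in Theorem \ref{thm:main} dominates once $nr$ is much larger than $k$. The next result gives the correct order on both sides of this threshold. Its upper bound is proved in Appendix \ref{app:upper} and its lower bound in Appendix \ref{app:lower}. We have not tried to optimize the constant.

\begin{theorem}[Worst-Case Bootstrap Performance]\label{thm:order}
Let $\Psi=1+\sqrt k\log(1+\sqrt{nr/k})$. There is an absolute constant $C$ such that, for all $2\le k\le n/2$ and $0\le r\le1$,
\[
C^{-1}\Psi e^{-nr}\le b^\star(n,k,r)\le C\,\Psi e^{-nr}.
\]
The lower bound holds already for distinct observations, unit weights and losses in $[0,1]$.
\end{theorem}

We always have $\Psi\le1+\sqrt{nr}$, and this is the order of $\Psi$ when $nr\le k$. Hence the Nadaraya-Watson guarantee $e^{-nr}$ does not extend to nearest neighbors, even up to a constant. For comparison, with distinct observations the right side of \eqref{eq:bv} is at least $C^{-1}(\sqrt{k\,nr}+nr)e^{-nr}$, as we check at the end of Appendix \ref{app:lower}.

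Our lower bounds rest on the following construction, proved in Appendix \ref{app:construct}.

\begin{lemma}[Unfavorable Losses]\label{lem:construct}
Let $\mc J\subseteq[n]$, and let $(h_j)_{j\in\mc J}$ be strictly increasing integers with $1\le h_j\le j$. Suppose that for each $j\in\mc J$ there is a $t\in\{k-1,k\}$ such that
\[
V_{j,t}(\xi):=t\log\frac t{h_j-1+\xi}+(n-t)\log\frac{n-t}{n-j+1-\xi}>\rho\qquad\text{for all }\xi\in[0,1].
\]
Then, for $n$ distinct observations with unit weights, there are losses in $[0,1]$ with
\begin{equation}\label{eq:construct}
b\ge\sum_{j\in\mc J}\frac k{n^n}\binom nk\int_0^1(h_j-1+\xi)^{k-1}(n-j+1-\xi)^l\,d\xi.
\end{equation}
\end{lemma}

\subsection{Calibration of the Robustness Radius}

\begin{theorem}[Asymptotic Bootstrap Performance]\label{thm:limit}
Fix $\rho\ge0$ and let $\min\{k,n-k\}\to\infty$. Then
\[
\PP[\chi^2_3\ge2\rho+2]\le\liminf b^\star(n,k,\rho/n)\le\limsup b^\star(n,k,\rho/n)\le\PP[\chi^2_3\ge2\rho].
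\]
\end{theorem}

\begin{proof}
Since $\sigma\to\infty$, the upper bound follows from Theorem \ref{thm:main}. For the lower bound fix $\rho'>\rho$ and $K>0$, and put
\[
x_j=(j-k)/\sigma,\quad d_j=\lceil(\rho'-x_j^2/2)^+\rceil,\quad h_j=j-d_j,\quad\mc J=\{j:|x_j|\le K,\ d_j\le d_{j-1}\}.
\]
For large $\sigma$ we have $|d_j-d_{j-1}|\le1$. Then $h_j$ is nondecreasing, and it is strictly increasing and positive along $\mc J\subseteq[n]$. The condition $d_j\le d_{j-1}$ removes at most $\lceil\rho'\rceil$ indices.

As $1/k+1/l=1/\sigma^2$, a second order expansion gives $V_{j,k}(\xi)=d_j+x_j^2/2+o(1)$, uniformly in $j\in\mc J$ and $\xi$. So Lemma \ref{lem:construct} eventually applies. The $j$th term of \eqref{eq:construct} is
\[
\beta_k\int_0^1\frac{k\,e^{-V_{j,k}(\xi)}}{h_j-1+\xi}\,d\xi=\frac{1+o(1)}{\sigma\sqrt{2\pi}}\,e^{-d_j-x_j^2/2},
\]
and $d_j\le(\rho'+1-x_j^2/2)^+$. Pass to the limit in the Riemann sum, and then let $K\to\infty$ and $\rho'\downarrow\rho$. With $Z$ standard normal and $\mc E$ an independent standard exponential variable, we obtain
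\[
\liminf b^\star\ge\mathbb E\,e^{-(\rho+1-Z^2/2)^+}=\PP[Z^2+2\mc E\ge2\rho+2]=\PP[\chi^2_3\ge2\rho+2].\qedhere
\]
\end{proof}

For a target disappointment of $5\%$, the radius $3.91/n$ is therefore eventually sufficient, and $2.9/n$ is not. The explicit rule that Bertsimas and Van Parys derive from \eqref{eq:bv} asks for $\log(20n)/n$.

\subsection{Statistical Consistency}

The following estimate, proved in Appendix \ref{app:price}, turns a small radius into a small budget.

\begin{proposition}\label{prop:price}
For distinct observations, unit weights and losses in $[0,\bar L]$, we have $0\le c-\Est(p)\le3\bar L\sqrt{nr/k}$.
\end{proposition}

The bound is uniform in the decision. If $nr\to\infty$ and $nr/k\to0$ with $k\le n/2$, the bootstrap disappointment thus vanishes, and the robust budget is uniformly consistent whenever the nominal estimate is. Such radii exist as soon as $k\to\infty$. The consistency condition $n\sqrt r/k\to0$ of Bertsimas and Van Parys (2017, Theorem 4) is compatible with $nr\to\infty$ only if $k/\sqrt n\to\infty$.

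\section*{References}
{\small
Bahadur, R. R. and R. Ranga Rao (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.

Balsubramani, A. (2026). An information identity reveals the geometry of deviation events. arXiv:2609.38159.

Bertsimas, D. and N. Kallus (2020). From predictive to prescriptive analytics. \emph{Management Sci.} 66.

Bertsimas, D., C. McCord and B. Sturt (2019). Dynamic optimization with side information. arXiv:1907.07307.

Bertsimas, D. and B. Van Parys (2017). Bootstrap robust prescriptive analytics. arXiv:1711.09974. Theorem numbers refer to the revised version.

Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann. Probab.} 12.

Duchi, J., P. Glynn and H. Namkoong (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46.

Esteban-P\'erez, A. and J. M. Morales (2020). Distributionally robust stochastic programs with side information based on trimmings. arXiv:2009.10592.

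Kalai, A. and S. Vempala (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71.

Kannan, R., G. Bayraksan and J. R. Luedtke (2020). Residuals-based distributionally robust optimization with covariate information. arXiv:2012.01088.

Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. \emph{Oper. Res.} 67.

MacWilliams, F. J. and N. J. A. Sloane (1977). \emph{The Theory of Error-Correcting Codes.} North-Holland.

Portier, F. (2021). Nearest neighbor empirical processes. arXiv:2110.15083.

Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.

Srivastava, P. R., Y. Wang, G. A. Hanasusanto and C. P. Ho (2021). On data-driven prescriptive analytics with side information: a regularized Nadaraya-Watson approach. arXiv:2110.04855.

Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31.

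Zubkov, A. M. and A. A. Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.} 57. arXiv:1207.3838.
\par}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:mu}}\label{app:mu}

The function $v\mapsto I(\kappa e^v)$ and its derivative vanish at $0$. With $u=\kappa e^v$, its second derivative is $lu/(1-u)^2$, which is at least $k^2/\sigma^2$ for $v\ge0$. This and the symmetric argument give
\[
k\log\frac{u_+}\kappa\le\sigma\sqrt{2\rho},\qquad l\log\frac{1-u_-}{1-\kappa}\le\sigma\sqrt{2\rho}.
\]
As $I(u_\pm)=\rho$, both $k\log(\kappa/u_-)$ and $l\log\frac{1-\kappa}{1-u_+}$ are at most $\rho+\sigma\sqrt{2\rho}$. The first claim now follows from $\log x\ge1-1/x$. Moreover, by \eqref{eq:stirling},
\[
\mu[u_-,u_+]=k\eta\log(u_+/u_-)\le\eta(\rho+2\sigma\sqrt{2\rho})\le\rho\eta+2\sqrt{\rho/\pi}\,e^{-\rho}.
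\]
Let $X_u$ be binomial with parameters $(n,u)$, and let $\Phi$ be the standard normal distribution function. Zubkov and Serov (2013) prove that
\[
\PP[X_u\le k-1]\le\Phi\big(\operatorname{sgn}(\kappa-u)\sqrt{2I(u)}\big)\le\PP[X_u\le k].
\]
Hence $\mu[u_+,1]=\PP[X_{u_+}\le k-1]\le\Phi(-\sqrt{2\rho})\le e^{-\rho}$. Since $\PP[X_{u_-}=k]=\eta$, also $\mu[0,u_-]=\PP[X_{u_-}\ge k]\le\eta+\Phi(-\sqrt{2\rho})$. Add the three parts and use
\[
\PP[\chi^2_3\ge2\rho]=2\Phi(-\sqrt{2\rho})+2\sqrt{\rho/\pi}\,e^{-\rho}.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:cell}}\label{app:cell}

\textit{Lifting.} Let $j<m$, and let $Q$ be a distribution supported in $[j]$. Define $\hat Q_i=\kappa Q_i$ for $i\le j$ and $\hat Q_i=(1-\kappa)p_i/T_j$ for $i>j$. Then
\begin{equation}\label{eq:lift}
nB(\hat Q)=\rho+k\,(B(Q)+\log\Gamma_j).
\end{equation}
If $Q_j\ge1/k$, then $\hat Q\in\mc D^j$. So \eqref{eq:H} gives
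\begin{equation}\label{eq:face}
Q_j\ge1/k\ \text{ and }\ a\cdot Q>0\ \implies\ B(Q)\ge-\log\Gamma_j.
\end{equation}

\textit{Two changes of measure.} Fix a relevant $j$. Some $a_i$ with $i\le j$ is positive, so $G_j$ is attained at a unique $\lambda^\star\ge0$. Write $G_j=g^\star+y^\star$ with $y^\star=p_je^{\lambda^\star a_j}$, and note that $g^\star\ge G_{j-1}$.

For $s\in[0,1]$ let $R(s)$ be the minimum of $nB$ over the polytope of distributions
\[
\mc P_s=\Big\{q:\ q[j-1]\le(k-s)/n,\ \ q[j]\ge\kappa,\ \ \textstyle\sum_{i\le j}a_iq_i\ge0\Big\}.
\]
As $\mc P_1$ is the closure of $\mc C_j$, we have $R(1)\ge\rho$. The function $R$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous.

Since $2\le k\le n-1$, the set $\mc D^j$ contains a positive vector, and by mixing so does $\mc C_j$. The minimizer $q$ over $\mc P_s$ is therefore positive. Its optimality conditions read
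\begin{equation}\label{eq:kkt}
q_i=\gamma\theta p_ie^{\lambda a_i}\ \ (i<j),\qquad q_j=\gamma p_je^{\lambda a_j},\qquad q_i=\gamma\zeta p_i\ \ (i>j),
\end{equation}
with $\gamma>0$, $\lambda\ge0$ and $\theta,\zeta\in(0,1]$. Here $\lambda\sum_{i\le j}a_iq_i=0$. Moreover, $\theta=1$ unless $q[j-1]=(k-s)/n$, and $\zeta=1$ unless $q[j]=\kappa$. Writing $\PP_q$ for sampling from $q$, we get
\begin{equation}\label{eq:lr}
e^{R(s)}=\gamma^n\theta^{k-s}\zeta^l,\qquad
\frac{d\PP}{d\PP_q}=e^{-R(s)}\,\theta^{k-s-N[j-1]}\,\zeta^{N[j]-k}\,e^{-\lambda S_j}.
\end{equation}
With $s=1$ this recovers Csisz\'ar's bound $\PP[A_j]\le e^{-\rho}$.

Let $g=\sum_{i<j}p_ie^{\lambda a_i}$ and $y=p_je^{\lambda a_j}$. By \eqref{eq:kkt}, $\lambda$ satisfies the first order condition for minimizing the convex function $\theta g+y$ over $[0,\infty)$. If $\theta=1$, then $\lambda=\lambda^\star$. If $\theta<1$, combine $\theta g+y\le\theta g^\star+y^\star$ with $g^\star+y^\star\le g+y$. In both cases
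\begin{equation}\label{eq:exchange}
g\ge g^\star,\qquad y\le y^\star.
\end{equation}

\textit{Splitting the event.} Give each draw an independent uniform mark in $[0,1]$. Order the draws by index and then by mark, and let $\tau$ be the mark of the $k$th. Under $\PP_q$, a draw with index $i$ and mark $t$ yields a uniform variable $q[i-1]+tq_i$. So, for every positive distribution $q$,
\begin{equation}\label{eq:marks}
\PP_q[J=j,\ \tau\in\mc T]=\int_{\mc T}q_j\,f(q[j-1]+tq_j)\,dt.
\end{equation}
Put $u(t)=g^\star+ty^\star$. Apply \eqref{eq:marks} to the distribution proportional to $p_ie^{\lambda^\star a_i}$ for $i\le j$ and to $p_i$ for $i>j$. Its normalizing constant is $G_j+T_j\le1$, and $e^{\lambda^\star S_j}\ge1$ on $A_j$. Hence
\begin{equation}\label{eq:tail}
\PP[A_j,\ \tau\in\mc T]\le k\binom nk\int_{u(\mc T)}u^{k-1}(G_j+T_j-u)^l\,du\le\int_{u(\mc T)}f(u)\,du.
\end{equation}
For the minimizer \eqref{eq:kkt}, the bound $f(u)\le k\beta_k/u$ and \eqref{eq:exchange} give
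\begin{equation}\label{eq:middle}
\theta\,\PP_q[J=j,\ \tau\in\mc T]\le k\beta_k\int_{\mc T}\frac{\theta y\,dt}{\theta g+ty}\le k\beta_k\int_{\mc T}\frac{y^\star dt}{g^\star+ty^\star}=k\beta_k\int_{u(\mc T)}\frac{du}u.
\end{equation}
In Cases 1 and 2 below we use \eqref{eq:lr} and \eqref{eq:middle} on the event $u(\tau)\in[u_-,u_+]$, and \eqref{eq:tail} on its complement.

\textit{Case 1: $R(0)\ge\rho$.} Take $s=0$. On $A_j$ the likelihood ratio \eqref{eq:lr} is at most $\theta e^{-\rho}$. Hence $\PP[A_j]\le\mu[g^\star,G_j]$.

In the remaining cases $R(0)<\rho$, and we choose $s\in(0,1]$ with $R(s)=\rho$. Then $\theta<1$, since otherwise $q$ would also be optimal over $\mc P_0$. So $q[j-1]=(k-s)/n$, and $j\ge2$. Also $F_{j-1}<u_+$, since otherwise the log-sum inequality would give $R(0)\ge I(F_{j-1})\ge\rho$.

\textit{Case 2: $q[j]>\kappa$.} On $A_j$ the likelihood ratio is at most $e^{-\rho}(\theta+(1-\theta)\mathbf 1\{N[j-1]=k-1\})$. A binomial variable with $n$ trials equals $k-1$ with probability at most $\beta_{k-1}$. Hence
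\[
\PP[A_j]\le\mu[g^\star,G_j]+\tfrac32\eta(1-\theta).
\]
Here $\zeta=1$, so $\gamma T_j\le1-\kappa$. From $e^{-x}\ge1-x$ we get
\[
1\le\textstyle\sum_{i\le j}q_ie^{-\lambda a_i}+\sum_{i>j}q_i=\gamma\,(1-(1-\theta)F_{j-1}).
\]
Thus $(1-\theta)F_{j-1}\le1-T_j/(1-\kappa)=(F_j-\kappa)/(1-\kappa)$, and so $1-\theta\le\varepsilon_j$.

In Cases 1 and 2, the index has type I if $G_j\le\Gamma_j$. Suppose that $G_j>\Gamma_j$. The distribution $Q^\star_i=p_ie^{\lambda^\star a_i}/G_j$ on $[j]$ has $a\cdot Q^\star\ge0$ and $B(Q^\star)=-\log G_j$. By \eqref{eq:lift} its lift lies outside $\mc P_1$, so $y^\star/G_j<1/k$. Then
\[
\mu[g^\star,G_j]\le k\eta\log\frac k{k-1}\le\Big(1+\frac1k\Big)\eta,
\]
and the index has type II.

\textit{Case 3: $q[j]=\kappa$.} Now $q=\hat Q$ for some $Q$ with $a\cdot Q\ge0$. Jensen's inequality gives $B(Q)\ge\lambda^\star a\cdot Q-\log G_j\ge-\log G_j$. Since $nB(q)=\rho$, equation \eqref{eq:lift} yields $G_j\ge\Gamma_j$. By \eqref{eq:lr} and \eqref{eq:marks},
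\[
\PP[A_j]\le e^{-\rho}\int_{(k-1)/n}^{k/n}f(u)\,du\le k\eta\log\frac k{k-1}.
\]
So the index has type II.\hfill$\square$

\subsection{Proof of the Upper Bound in Theorem \ref{thm:order}}\label{app:upper}

We have $\sigma^2\ge k/2$. If $\rho\le k$, Theorem \ref{thm:main} gives $b\le C(1+\sqrt\rho)e^{-\rho}\le C\Psi e^{-\rho}$. Assume from now on that $k\le\rho\le n$. Then $nu_+\le4\rho$, $\rho/l\le2$ and $k\eta\le\sqrt k\,e^{-\rho}$. For $i<j<m$,
\begin{equation}\label{eq:spacing}
k\log(\Gamma_j/\Gamma_i)=l\log(T_i/T_j)\ge n(F_j-F_i)/2\ge(j-i)/2.
\end{equation}
Put $\bar D=10+\log(\rho/k)$ and $\bar g=\kappa e^{-\bar D}$, so that $\log(u_+/\bar g)\le2\bar D$. It suffices to prove $b\le C\sqrt k\,\bar De^{-\rho}$. Call a relevant index \emph{shallow} if $\Gamma_j>\bar g$, and \emph{deep} otherwise.

\textit{Step 1: Shallow indices.} By Lemma \ref{lem:cell} and \eqref{eq:window},
\[
\PP[A_j]\le\mu[G_{j-1},G_j]+3\eta\,\mathbf 1\{F_{j-1}<u_+\}.
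\]
By \eqref{eq:spacing}, at most $2+4k\bar D$ shallow indices have $F_{j-1}<u_+$. Also $\mu[\bar g,1]\le e^{-\rho}+2k\eta\bar D$. So the shallow indices with $G_{j-1}\ge\bar g$ contribute at most $C\sqrt k\,\bar De^{-\rho}$. At most one index has $G_{j-1}<\bar g<G_j$, and it contributes at most $e^{-\rho}$.

The other shallow indices have $G_j\le\bar g$ and $T_j\le\bar T$, where $\bar T$ solves $(\bar g/\kappa)^k(\bar T/(1-\kappa))^l=e^{-\rho}$. By the first inequality in \eqref{eq:tail}, together they contribute at most
\[
k\binom nk\int_0^{\bar g}u^{k-1}(\bar g+\bar T-u)^l\,du=\sum_{t\ge k}\binom nt\bar g^t\bar T^{n-t}\le e^{-\rho}.
\]
For the last step, $\bar T/(1-\kappa)\ge e^{-2}\ge\bar g/\kappa$ implies $\bar g^t\bar T^{n-t}\le e^{-\rho}\kappa^t(1-\kappa)^{n-t}$ for $t\ge k$.

\textit{Step 2: A deep index satisfies $G_j\le e^2\Gamma_j$.} Fix a deep $j$, and let $D=\log(\kappa/\Gamma_j)\ge\bar D$ be its depth. Some $i\le j$ has $a_i>0$. Applying \eqref{eq:face} at $i$ to the point mass $\delta_i$ gives $1/n\le p_i\le\Gamma_i\le\Gamma_j$. Thus $D\le\log k$. It follows that $k\ge e^{10}$ and $nF_j\le nu_+\le4\rho\le k^2$.

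Let $Q$ be supported in $[j]$ with $a\cdot Q>0$. Write $Q=(1-\frac1k)Q^1+\frac1kQ^2$, where no index in the support of $Q^1$ exceeds an index in the support of $Q^2$. Let $i$ maximize $a_i$ on the support of $Q^2$, and put $Q'=(1-\frac1k)Q^1+\frac1k\delta_i$. Then \eqref{eq:face} applies to $Q'$ at $i$. By convexity,
\[
-\log\Gamma_j\le B(Q')\le(1-\tfrac1k)B(Q^1)+\tfrac1k\log n.
\]
Superadditivity of $x\log x$ and $B(Q^2)\ge-\log F_j$ give
\[
B(Q)\ge(1-\tfrac1k)B(Q^1)-\tfrac1k\log F_j-\log2.
\]
Hence $-\log\Gamma_j\le B(Q)+\log2+\frac1k\log(nF_j)\le B(Q)+2$. Letting $Q\to Q^\star$ proves the claim.

\textit{Step 3: A local bound.} Let $q$ be the minimizer \eqref{eq:kkt} for $s=1$. Put $\phi=(1-\kappa)/T_j$, so that $\rho=kD+l\log\phi$ and $\log\phi\le2$. If $q[j]>\kappa$, then $\zeta=1$ and $\gamma<\phi$. This would give $R(1)<n\log\phi\le\rho-kD+2k<\rho$, which is impossible. So $q=\hat Q$ for some $Q$, and $\gamma\zeta=\phi$.

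For $i\le j$ let $Y_i=\log(q_i/p_i)$ and $X_i=\log(\gamma\theta)+\lambda a_i$. These agree unless $i=j$ and $\theta<1$. In that case $q_j=1/n$ and $X_j<Y_j\le0$. The mean $\bar Y=\sum_iQ_iY_i$ satisfies
\[
\log(\gamma\theta)\le\bar Y\le\log\gamma,\qquad\bar Y=D+(R(1)-\rho)/k\ge D.
\]
In particular $\zeta\le e^{2-D}\le1/2$.

Regard $X$ as a random variable under $Q$. Let $\omega_t$ be the largest probability that a sum of $t$ independent copies of $X$ falls in a closed interval of length one. It is nonincreasing in $t$. Under $\PP_q$ and given $N[j]=t\ge k$, the variable $\lambda S_j$ is a translate of such a sum. So $e^{-\lambda S_j}\mathbf 1\{S_j>0\}$ has conditional mean at most $\omega_k\sum_{i\ge0}e^{-i}\le2\omega_k$. Since $k$ is a mode of $N[j]$, we also have $\PP_q[N[j]=t]\le\beta_k$. Summing \eqref{eq:lr} over $t\ge k$ gives
\begin{equation}\label{eq:local}
\PP[A_j]\le4\beta_ke^{-R(1)}\omega_k\le4\eta.
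\end{equation}
We will use the Kolmogorov--Rogozin inequality $\omega_k\le C/\sqrt{k(1-\omega_1)}$ (Rogozin, 1961, Theorem 1).

\textit{Step 4: A dichotomy.} We claim that every deep $j$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\PP[A_j]\le C\eta e^{-D/8}$;
\item[(b)] $G_j-G_{i-1}\ge e^{-4}/n$ for some $i$ with $0\le j-i\le Ce^{D/2}$.
\end{enumerate}
Note that $G_j-G_{i-1}\ge e^{\lambda^\star a_i}/n$ for all $i\le j$. If $\lambda^\star a_j\ge0$, then (b) holds with $i=j$. Otherwise $a_j<0<\lambda^\star$, and \eqref{eq:exchange} gives $\lambda\ge\lambda^\star$.

Let $H=\{t\le j:X_t>D-3\}$ and $\nu=k(1-Q(H))$. From $Y\le\log k$ and $\bar Y\ge D$ we get $Q(X>D-1)=Q(Y>D-1)\ge1/\log k$. An interval of length one misses either $(-\infty,D-3]$ or $(D-1,\infty)$. Therefore
\[
k(1-\omega_1)\ge\min\{\nu,k/\log k\}\ge\min\{\nu,e^{D/4}\}.
\]
By \eqref{eq:local}, (a) holds if $\nu\ge e^{D/4}$ or $R(1)\ge\rho+D$.

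Suppose that neither is the case. Then $\bar Y\le D+1$, $\nu\le k^{1/4}$ and $Q(H)\ge1/2$. Let $i=\max H$. We have $\lambda a_i\ge X_i-\bar Y\ge-4$, so also $\lambda^\star a_i\ge-4$. It remains to bound $j-i$ when $i<j$.

Let $M=n(F_j-F_i)\ge j-i$ and $\alpha=Q(\{i+1,\dots,j\})\in(0,\nu/k]$. Obtain $Q'$ from $Q$ by removing this mass $\alpha$ and spreading it over $H$ in proportion to $Q$. As $\lambda>0$, the coefficients $a_t$ are larger on $H$ than on $[j]\setminus H$, so $a\cdot Q'>0$. Also $Q'_i\ge p_ie^{Y_i}/\kappa\ge1/k$. Thus \eqref{eq:face} applies at $i$. Together with \eqref{eq:lift} and \eqref{eq:spacing} it gives
\[
M/2\le k\log(\Gamma_j/\Gamma_i)\le D+k\,(B(Q')-B(Q)).
\]
Let $\bar Y_H$ be the mean of $Y$ given $H$. Direct computation gives
\[
B(Q')-B(Q)=\alpha\bar Y_H+(Q(H)+\alpha)\log\Big(1+\frac\alpha{Q(H)}\Big)-\sum_{i<t\le j}Q_tY_t.
\]
The middle term is at most $2\alpha$. For nonempty $E\subseteq[j]$, the log-sum inequality yields
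\[
-k\sum_{t\in E}Q_tY_t\le kQ(E)\log\frac{np(E)}{kQ(E)}\le\frac{np(E)}e.
\]
For $E=\{i+1,\dots,j\}$ this is at most $M/e$. For $E=[j]\setminus H$ it is at most $\nu\log(k^2/\nu)\le k$, so that $\bar Y_H\le2(\bar Y+1)\le2D+4$. Altogether
\[
(1/2-1/e)M\le D+\nu(2D+6)\le Ce^{D/2},
\]
which proves (b).

\textit{Step 5: Summation.} Fix an integer $d\ge10$ and consider the deep indices with depth in $[d,d+1)$. By \eqref{eq:spacing} there are at most $2k+1$ of them. Those satisfying (a) contribute at most $Ck\eta e^{-d/8}$.

Each increment $G_t-G_{t-1}$ enters (b) for at most $Ce^{d/2}$ of these indices. By Step 2, all of them have $G_j\le e^{2-d}k/n$. So at most $Cke^{-d/2}$ satisfy (b), and by \eqref{eq:local} each contributes at most $4\eta$. Summing over $d$, the deep indices contribute at most $Ck\eta\le C\sqrt k\,e^{-\rho}$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:construct}}\label{app:construct}

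Choose, inductively, nested sets $(H_j)_{j\in\mc J}$ with $j\in H_j\subseteq[j]$ and $|H_j|=h_j$. For $i\notin\mc J$ let $s(i)$ be the first $j\in\mc J$ with $i\in H_j$, or $n+1$ if there is none. Then $s(i)>i$. Call $i\le j$ \emph{blocked at $j$} if $i\notin\mc J$ and $s(i)>j$. If $j\in\mc J$, the blocked set is $[j]\setminus H_j$. If $j\notin\mc J$, then $j$ itself is blocked.

We claim that every $q\in\mc D^j$ with $nB(q)\le\rho$ puts positive mass on the indices blocked at $j$. For $j\notin\mc J$ this follows from $q_j\ge1/n$. For $j\in\mc J$, suppose it fails. Take $t$ as in the hypothesis, and choose $\xi\in[0,1]$ with $q[j-1]+\xi q_j=t/n$. Split the index $j$ in proportions $\xi$ and $1-\xi$. The log-sum inequality on either side of the split gives $nB(q)\ge V_{j,t}(\xi)>\rho$, a contradiction.

By compactness there is an $M>n$ such that this blocked mass always exceeds $1/M$. Set
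\[
L_i=M^{2i}\ \ (i\in\mc J),\qquad L_i=-M^{2s(i)-1}\ \ (i\notin\mc J).
\]
Indices blocked at $j$ have loss at most $-M^{2j+1}$. The other indices in $[j]$ have loss in $[-M^{2j-1},M^{2j}]$. Hence $c<0$.

If $J=j\in\mc J$ and no index blocked at $j$ is drawn, then $\sum_{i\le j}L_iN_i\ge M^{2j}-nM^{2j-1}>0$, and the budget is broken. Applying \eqref{eq:marks} to the uniform distribution on the $n-j+h_j$ indices that are not blocked at $j$ shows that the probability of this event is the $j$th term of \eqref{eq:construct}. These events are disjoint. An increasing affine map moves the losses into $[0,1]$ without changing $b$.\hfill$\square$

\subsection{Proof of the Lower Bound in Theorem \ref{thm:order}}\label{app:lower}

We use distinct observations and unit weights. Note that $n\ge4$.

First let $h=\lceil ne^{-r}\rceil-1$, so that $h\ge1$ and $h\ge n/(2e)$. Give loss one to the $h$ farthest points and loss zero to the others. Then $\Est(q)=1$ forces $q$ to be supported on these $h$ points, so that $B(q)\ge\log(n/h)>r$. Hence $c<1$ and
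\begin{equation}\label{eq:base}
b\ge(h/n)^n\ge e^{-\rho}(1+1/h)^{-n}\ge e^{-2e}e^{-\rho}.
\end{equation}

Next put $k'=k-1$ and $l'=l+1$. Let $W\in[k',n)$ solve
\[
k'\log\frac{k'}W+l'\log\frac{l'}{n-W}=\rho.
\]
The left side is at least $-n\log2+\frac n2\log\frac n{n-W}$. Since $r\le1$, we get $n-W\ge n/30$. Bounding relative entropy by the $\chi^2$ divergence then gives
\begin{equation}\label{eq:W}
\rho\le\frac{n(W-k')^2}{W(n-W)}\le\frac{30(W-k')^2}W.
\end{equation}
In particular $W/k'\ge1+\sqrt{\rho/(30k')}$. So $\Lambda=\frac{k'}{30}\log(W/k')$ satisfies
\[
C^{-1}k\log(1+\sqrt{\rho/k})\le\Lambda\le(W-k')/30.
\]
If $\Lambda<2$, then $\Psi\le C$ and \eqref{eq:base} suffices. Assume $\Lambda\ge2$, so that $n\ge60$.

The function $\psi(x)=k'e^{-\rho/k'}(l'/(n-x))^{l'/k'}$ has $\psi(W)=W$. On $[k',W]$ it satisfies $\psi(x)\le x$ and $1/k'\le(\log\psi)'\le30/k'$. Hence $\psi>k'$ and $\psi'>1$ on $(W-\Lambda,W]$. Take
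\[
\mc J=\{j:\ W-\Lambda<j-1\le W\},\qquad h_j=\lceil\psi(j-1)\rceil-1.
\]
The $h_j$ are strictly increasing, with $k'\le h_j<\psi(j-1)<j$. Moreover
\[
V_{j,k'}(\xi)>k'\log\frac{k'}{\psi(j-1)}+l'\log\frac{l'}{n-j+1}=\rho,
\]
so Lemma \ref{lem:construct} applies.

By Jensen's inequality, the $j$th integral in \eqref{eq:construct} is at least $(h_j-\frac12)^{k'}(n-j)^l$. We have $\psi(j-1)\le(1+3/k')(h_j-\frac12)$ and $n-j+1\le(1+60/n)(n-j)$. Since $k\binom nk=l'\binom n{k'}$ and $l'\ge n-j+1$, the $j$th term is at least
\[
e^{-63}\,n^{-n}\binom n{k'}\psi(j-1)^{k'}(n-j+1)^{l'}=e^{-63}\beta_{k-1}e^{-\rho}\ge\frac{e^{-\rho}}{C\sqrt k}.
\]
There are at least $\Lambda/2$ terms. Together with \eqref{eq:base}, this gives $b^\star\ge C^{-1}\Psi e^{-\rho}$.\hfill$\square$

Finally we verify the comparison made after Theorem \ref{thm:order}. For $k\le j\le W+1$, spread mass $k'/n$ uniformly over $[j-1]$ and the rest uniformly over $\{j,\dots,n\}$. This distribution lies in $\mc D^j$ and has $nB\le\rho$, so $r^j\le r$. Thus at least $W-k'$ terms of \eqref{eq:bv} equal $e^{-\rho}$. By \eqref{eq:W}, $W-k'\ge\max\{\sqrt{k'\rho/30},\ \rho/30\}$.

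\subsection{Proof of Proposition \ref{prop:price}}\label{app:price}

The lower bound holds because $p\in\mc D^k$ and $B(p)=0$. Let $q\in\mc D^j$ with $nB(q)\le\rho$, and put $v=nq$. Relative entropy dominates the squared Hellinger distance, so $\sum_i(\sqrt{v_i}-1)^2\le\rho$.

The vector $(\sqrt{v_i})_{i\le j}$ has norm at least $\sqrt k$. The sine of its angle with the all-ones vector is therefore at most $\sqrt{\rho/k}$. By the Cauchy--Schwarz inequality, this sine bounds the total variation distance between $q$ conditioned on $[j]$ and the uniform distribution on $[j]$.

The triangle inequality gives $\sqrt k-\sqrt j\le\sqrt\rho$ and $\sqrt{j-1}-\sqrt{k-1}\le\sqrt\rho$. Hence the uniform distributions on $[j]$ and $[k]$ are at total variation distance $|j-k|/\max\{j,k\}\le2\sqrt{\rho/k}$. Adding the two distances gives $\Est(q)-\Est(p)\le3\bar L\sqrt{\rho/k}$.\hfill$\square$

\end{document}
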